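# From Monotone to Undetectable: Shape Thresholds for Sensitivity Ratios under Gaussian Mean Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

How nonlinear can a model be before a sensitivity audit stops seeing its spurious features? The Normalised Sensitivity Ratio (NSR) of Vlontzos et al. (2026) provably detects them for linear predictors. We study how far that guarantee extends, at population level, in the same Gaussian model with distinct mean shifts and with NSR maximised over reference environments.

Suppose the spurious feature interacts only with causal features independent of it. Then three environments detect every monotone effect, and four detect every effect with one turning point. Both numbers are optimal. With two turning points and one such interaction, **no number of environments suffices**: for every finite set of shifts, some smooth predictor uses the spurious feature and has NSR exactly zero. Interaction with a correlated causal feature moves this breakdown to one turning point. Interaction with an independent spurious feature of sufficiently low noise moves it to monotone effects.

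For additive effects with $m\ge3$ monotone pieces, the number of environments needed is $m+2$ or $m+3$; we do not decide which. With a fixed reference it is exactly $2m+2$, once we exclude effects that take two equally likely values in the reference environment.

## 1 Introduction

A risk model reads a laboratory assay whose calibration differs between hospitals. Its response to the assay rises, dips and rises again, and the position of the dip depends on the patient's age. An auditor swaps assay values between hospitals and records how far the predictions move. The average movement is the same for every pair of hospitals, so the assay passes as a stable input. It is natural to blame too few hospitals, or hospitals that are too alike. We show that such a model exists for every finite collection of hospitals, however diverse.

The audit is the Normalised Sensitivity Ratio. Vlontzos et al. (2026, Theorem 4.1) prove that it separates causal from spurious features for linear predictors, given three environments in non-degenerate position. They propose it for arbitrary models and support the extension with experiments. Our question is which nonlinear predictors inherit the theorem, and from how many environments.

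The answer depends on the number $m$ of monotone pieces in the response to the spurious feature, and on what that feature interacts with. Table 1 summarises it.

| The spurious feature interacts with | $m=1$ | $m=2$ | $m\ge3$ |
|---|:-:|:-:|:-:|
| nothing | 3 | 4 | $m+2$ or $m+3$ |
| causal features independent of it | 3 | 4 | $\infty$ |
| causal features correlated with it | 4 | $\infty$ | $\infty$ |
| an independent low-noise spurious feature | $\infty$ | $\infty$ | $\infty$ |

*Table 1. The least $K$ such that any $K$ distinct Gaussian shifts give positive population NSR, for some reference, to every effect with at most $m$ pieces. The lower bounds hold for every choice of shifts. In the last row, how low the noise must be depends on the shifts.*

There are four contributions.

*(i) Detection beyond linearity.* Suppose all interactions are with causal features independent of the spurious one. Monotone effects then satisfy a strict three-point inequality between sensitivities, and effects with one turning point satisfy a strict four-point inequality (Theorem 4.1). Each inequality forces a positive NSR.

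*(ii) The point of breakdown.* With two turning points and one such interaction, every finite audit can be defeated. Any additive reliance on the spurious feature can be hidden by changing the predictor on an arbitrarily small subpopulation (Theorem 4.2).

*(iii) The price of dependence.* We obtain the last two rows of Table 1 (Theorem 4.3).

*(iv) Additive models.* The threshold is $m+2$ or $m+3$ when all references are used (Theorem 4.4). With one fixed reference it is $2m+2$, apart from an explicit two-valued exception (Theorem 4.5).

## 2 Related Work

**Sensitivity ratios.** The model, the statistic and the proposal to maximise over references are due to Vlontzos et al. (2026). Their linear theorem is the only earlier identification guarantee for NSR that we know of. The failures they describe come from weak shifts, degenerate shifts and proxy features. Ours come from the predictor, and persist under strong, generic shifts.

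**Environment counts in invariant learning.** Invariance across environments underlies the methods of Peters et al. (2016) and Arjovsky et al. (2019). Rosenfeld et al. (2021) and Chen et al. (2022) bound the number of environments needed for training in terms of the spurious dimension. Zhou et al. (2026) study the role of environment diversity. Here one spurious coordinate is audited after training, and the count is governed by the shape of the response.

**Limits of attribution.** Bilodeau et al. (2024) prove that complete and linear attribution methods can fail to identify spurious features in rich model classes. Slack et al. (2020) build models that mislead perturbation-based explanations. Both are close in spirit to Theorem 4.2. Neither treats variation across environments or the shape thresholds studied here.

**Mathematical tools.** We use the decomposition of absolute differences into cuts (Deza and Laurent, 1997) and the inner-product identity behind energy distance (Székely and Rizzo, 2013). Our four-point inequality is a Gaussian analogue of the Kalmanson inequalities for interval cuts (Christopher et al., 1996). Its monotone case is the classical expansion of cross-ratios under negative Schwarzian derivative (de Melo and van Strien, 1993). Lemma A.2 is Laguerre's rule of signs (Karlin, 1968), and Lemma A.3 is a version of the theorem of Hobby and Rice (1965).

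## 3 Problem Setup

**Data-generating process.** We keep the structural causal model of Vlontzos et al. In environment $e\in\{1,\dots,K\}$,
$$
X_{\mathcal C}\sim\mathcal N(\mu_C,\Sigma_C),\qquad
X_{\mathcal S}=\Gamma X_{\mathcal C}+\beta_e\mathbf 1+\xi,\qquad
Y=w_C^\top X_{\mathcal C}+\varepsilon ,
$$
where $\xi\sim\mathcal N(0,\sigma_S^2I)$ and the noises are independent. We call $(\beta_1,\dots,\beta_K)$ the *schedule*.

Fix a spurious feature $j$. Apply one affine change of units to all spurious features, so that $X_j$ has law $P_e=\mathcal N(\beta_e,1)$ in environment $e$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**The audit.** Draw $X$ from environment $e$ and, independently, $X_j'\sim P_r$. The sensitivity of a predictor $f$ is
$$
D_{er}=\mathbb E\,\bigl|f(X_{-j},X_j')-f(X)\bigr|.
$$
The ratio $\mathrm{NSR}_j(r)$ is the squared coefficient of variation of $(D_{er})_{e\ne r}$, and $\mathrm{NSR}^{\max}_j=\max_r\mathrm{NSR}_j(r)$. We call $f$ **blind** if it uses feature $j$ but $\mathrm{NSR}_j^{\max}=0$. This means that, for each $r$, $D_{er}$ is the same positive number for all $e\neq r$. Every predictor that uses feature $j$ is blind when $K=2$.

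**Predictor classes.** Write
$$
f(x)=h(x_{-j})+g(x_j,v),
$$
where $v$ is a subvector of $x_{-j}$. We call $g$ the *effect* and $V$, the corresponding random vector, the *moderator*. The effect is *additive* if there is no moderator. The function $h$ is arbitrary, since it cancels in $D$.

**Definition 1 (Pieces).** A function on $\mathbb R$ has *at most $m$ pieces* if at most $m-1$ points divide $\mathbb R$ into closed intervals on which it is alternately nondecreasing and nonincreasing, starting with either. An effect has at most $m$ pieces if every slice $g(\cdot,v)$ does. Turning points and directions may depend on $v$.

**Level sets.** For $A\subseteq\mathbb R$ put $p_e=P_e(A)$ and
$$
d_{er}(A)=p_e+p_r-2p_ep_r .
$$
This is the probability that exactly one of two independent draws, from $P_e$ and $P_r$, lies in $A$. It is unchanged by complementing $A$.

We have $|a-b|=\int|\mathbf 1\{a>t\}-\mathbf 1\{b>t\}|\,dt$. So a causal moderator independent of $X_j$ gives
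$$
D_{er}=\mathbb E\int d_{er}\bigl(\{x:g(x,V)>t\}\bigr)\,dt. \tag{1}
$$
In this case $D$ is symmetric. For $K\geq3$, blindness then means that all off-diagonal entries are equal.

## 4 Theoretical Analysis

All results concern population quantities. Full proofs are in Appendix A. Two conditions are in force throughout.

**Assumption 1 (Distinct shifts).** $K\ge3$, $\beta_1<\dots<\beta_K$ and $\sigma_S>0$.

**Assumption 2 (The feature is used).** All $D_{er}$ are finite, and they are not all zero.

The laws involved are mutually absolutely continuous, so every $D_{er}$ is then positive.

### 4.1 Detection

**Theorem 4.1 (At most one turning point).** *Suppose the moderator is absent, or consists of causal features and is independent of $X_j$.*

*(i) If $g$ has one piece, then*
$$
D_{13}>\theta D_{23}+(1-\theta)D_{12},\qquad \theta=\frac{\beta_3-\beta_2}{\beta_3-\beta_1}.
$$
*(ii) If $g$ has at most two pieces and $K\ge4$, then*
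$$
(1+\kappa)(D_{13}+D_{24})>D_{12}+D_{34}+\kappa(D_{14}+D_{23}),\qquad
\kappa=\frac{(\beta_4-\beta_1)(\beta_3-\beta_2)}{(\beta_2-\beta_1)(\beta_4-\beta_3)}.
$$
*In both cases $\mathrm{NSR}_j^{\max}>0$.*

*Proof sketch.* By (1), it suffices to treat half-lines in (i) and intervals in (ii). Both inequalities then reduce to log-concavity properties of $\beta\mapsto\mathcal N(\beta,1)(A)$. ∎

**Interpretation.** The two sides of each inequality carry the same total weight, so equal sensitivities are impossible. The weights depend only on the schedule. The inequalities therefore survive averaging over levels and over the moderator. Theorem 4.4(iii) shows that four environments are necessary in (ii).

### 4.2 Breakdown

**Theorem 4.2 (Two turning points).** *Suppose a causal feature $X_1$ has positive variance and is independent of $X_j$. Fix any $K$, any schedule and any $\eta>0$.*

*(i) Let $f_0=h+g_0(x_j)$ have finite sensitivities. There is an interval $U$ with $\Pr(X_1\in U)<\eta$ and a blind predictor that equals $f_0$ whenever $x_1\notin U$. Its effect has moderator $x_1$, and its slices over $U$ have at most three pieces.*

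*(ii) If $w_{C,1}\neq0$, there is a smooth effect $g(x_j,x_1)$ with at most three pieces and $|g|\le\eta$ such that $f=w_C^\top x_{\mathcal C}+g$ is blind. Moreover, every causal feature has exactly the same sensitivities under $f$ as under $w_C^\top x_{\mathcal C}$.*

*Proof sketch.* By convex duality, it suffices to show that no inequality like those in Theorem 4.1 holds for all sets $[x,x+\delta]\cup[T,\infty)$. As $T$ grows, the half-line isolates the rightmost environment appearing in such an inequality. Sliding the short interval along the line then forces all coefficients of that environment to vanish. ∎

**Interpretation.** Part (i) allows the hidden reliance to be large. The predictor can be linear in $x_j$, with any slope, on 99% of the population. In part (ii), every feature that the predictor uses receives NSR zero from every reference, just as for the causal regression function.

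### 4.3 Other Moderators

**Theorem 4.3 (Dependent and shifting moderators).**

*(i) Let the moderator be any vector of causal features. If $g$ has one piece and $K\ge4$, then $\mathrm{NSR}^{\max}_j>0$.*

*(ii) Let the moderator be a causal feature correlated with $X_j$. For every schedule with $K=3$ there is a blind effect with one piece. For every $K$ and every schedule there is a blind effect with at most two pieces.*

*(iii) Let the moderator be another spurious feature $X_k$ with $\Gamma_{k,\cdot}=0$. In our units it is $\mathcal N(\beta_e,s^2)$ and independent of $X_j$. For every $K$ and every schedule there is $s_0>0$ such that a blind effect with one piece exists whenever $s<s_0$.*

**Interpretation.** Marginal replacement destroys the dependence between $X_j$ and a correlated moderator. The resulting asymmetry in $D$ lets simpler effects hide. A precise spurious moderator goes further, because it lets the predictor choose a different slice in each environment.

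### 4.4 Additive Effects

**Theorem 4.4 (All references).** *Let $g$ be additive with at most $m$ pieces.*

*(i) If $K\ge m+3$, then $\mathrm{NSR}_j^{\max}>0$.*

*(ii) If $K=m+2$ and $g$ is blind, then $m\ge3$ and some diagonal entry $D_{kk}$ exceeds the common off-diagonal value.*

*(iii) For every schedule with $K\le m+1$, some $\{0,1\}$-valued additive effect with at most $m$ pieces is blind.*

*Proof sketch.* Blindness imposes an orthogonality relation on the output distributions of the environments. A separation argument turns this relation into a nondecreasing transform of $g$ whose means alternate up and down across the environments. Gaussian smoothing cannot create that many turning points. ∎

Call an additive effect *balanced at $r$* if, under $P_r$, it takes two values with probability $1/2$ each.

**Theorem 4.5 (One reference).** *Fix $r$, and let $g$ be additive with at most $m$ pieces.*

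*(i) If $g$ is balanced at $r$, then $\mathrm{NSR}_j(r)=0$ for every $K$.*

*(ii) Otherwise, $K\ge2m+2$ implies $\mathrm{NSR}_j(r)>0$.*

*(iii) For every schedule with $K\le2m+1$, some step function with at most $m$ pieces, not balanced at $r$, has $\mathrm{NSR}_j(r)=0$.*

**Interpretation.** Maximising over references roughly halves the number of environments needed, and it removes the balanced exception.

The theorems also give exact identification for predictors $f=\sum_i g_i(x_i)$ in which every feature satisfies Assumption 2. A causal feature then has the same sensitivity for every pair of environments. So if each spurious component has at most $m$ pieces and $K\ge m+3$, then $\mathrm{NSR}_i^{\max}=0$ exactly when $i$ is causal. For $m\le2$, it is enough that $K\ge m+2$.

## 5 Worked Examples

We report no simulations. The following examples can be checked by hand.

**A stump at the reference median.** For $g=\mathbf 1\{x_j>\beta_r\}$ we have $p_r=1/2$, so $D_{er}=1/2$ for every $e$. Thus a single decision stump defeats a fixed reference, whatever the shifts. Any other reference detects it.

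**A window.** Take shifts $-1$, $1$ and any third value. Let $g=\mathbf 1\{|x_j|\le a\}$, where $\Phi(a-1)-\Phi(-a-1)=1/2$, so $a\approx1.05$. Every pair of distinct environments includes one in which the window has probability $1/2$. Hence all six sensitivities equal $1/2$. Any fourth shift exposes the effect.

**The third piece.** For equally spaced shifts, Theorem 4.1(ii) reads
$$
4(D_{13}+D_{24})>D_{12}+D_{34}+3(D_{14}+D_{23}).
$$
Consider the set of points whose nearest shift is $\beta_2$ or $\beta_4$. Its indicator has three pieces. As the spacing grows, the left side tends to $0$ and the right side to $8$.

## 6 Conclusion

The linear detection guarantee for NSR extends to monotone effects under any interaction with causal features. It extends to effects with one turning point when those features are independent of the spurious one. In each of these two settings, one further turning point makes every finite number of environments insufficient. Additive effects need a number of environments linear in the number of pieces.

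The results have three limits:

1. The positive results give strict positivity, with no uniform margin or finite-sample power. With interactions, they do not exclude false alarms on causal features.
2. The blind predictors are built from the schedule, and we do not claim that ordinary training produces them. They defeat NSR, not every possible test.
3. We have not determined whether an additive effect with $m\ge3$ pieces can be blind at $K=m+2$. Theorem 4.4(ii) gives an observable condition that any such effect must satisfy.

## A Supplementary Material

### A.1 Preliminary Lemmas

Expanding the definition of $d$ shows that, for vectors $L,L'\in\mathbb R^K$ whose entries sum to zero,
$$
\sum_{e,r}L_eL'_r\,d_{er}(A)=-2(L\cdot p)(L'\cdot p). \tag{2}
$$

**Lemma A.1 (Balancing).** *Let $H\neq\{0\}$ be a subspace of a Euclidean space, and let $\mathcal Y$ be a set of vectors. Suppose the only $\omega\in H$ with $\langle\omega,y\rangle\ge0$ for all $y\in\mathcal Y$ is $\omega=0$. Then there are $y_1,\dots,y_N\in\mathcal Y$ with the following property. For any $y_i'$ sufficiently close to $y_i$, and any vector $y_0$, there are $\lambda_i>0$ with $y_0+\sum_i\lambda_iy_i'\perp H$.*

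*Proof.* The open sets $\{\omega:\langle\omega,y\rangle<0\}$ cover the unit sphere of $H$. Take a finite subcover, given by $y_1,\dots,y_N$. By compactness, $\min_i\langle\omega,y_i\rangle$ is bounded above by a negative constant on the sphere. So $\min_i\langle\omega,y_i'\rangle<0$ there for all nearby $y_i'$.

The projections of the $y_i'$ onto $H$ therefore generate a closed convex cone with trivial dual. This cone is all of $H$. Write the projection of $-y_0-\sum_i y_i'$ as a nonnegative combination of these projections, and add $1$ to each coefficient. ∎

**Lemma A.2 (Rule of signs).** *Let $\nu\ne0$ be a locally finite signed measure. Suppose $\prod_{i=1}^n(x-\tau_i)\,\nu(dx)$ has one sign, for some real $\tau_i$. Then $\beta\mapsto\int\phi(x-\beta)\,\nu(dx)$ has at most $n$ zeros in any compact interval on which the integral converges absolutely.*

*Proof.* Up to a positive factor, the function is $\Lambda(\beta)=\int e^{\beta x}\phi(x)\,\nu(dx)$. We use induction on $n$. For $n=0$ there are no zeros. If $(x-\tau_n)\nu=0$, then $\nu$ is a single atom, and again there are none.

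Otherwise, in the interior of the interval,
$$
(e^{-\tau_n\beta}\Lambda)'=e^{-\tau_n\beta}\int e^{\beta x}\phi(x)(x-\tau_n)\,\nu(dx),
$$
with absolute convergence. By Rolle's theorem, $n+1$ zeros of $\Lambda$ would give $n$ interior zeros of this derivative. That contradicts the induction hypothesis for $(x-\tau_n)\nu$. ∎

In particular, a nontrivial linear combination of $n+1$ distinct translates of $\phi$ has at most $n$ zeros. To see this, take the $\tau_i$ to be $n$ of the centres. So these translates are linearly independent on every interval.

**Lemma A.3 (Equal masses).** *For any $n$ of the environments and any $\theta\in(0,1)$, there is a finite union of intervals $B$, bounded above and with at most $n$ boundary points, such that $P_e(B)=\theta$ in each of those environments.*

*Proof.* Choose $\beta_*$ larger than all the shifts. Summing over the $n$ environments, put
$$
Q_\lambda(x)=\phi(x-\beta_*)-\sum_e\lambda_e\phi(x-\beta_e).
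$$
This function has at most $n$ zeros and is positive for large $x$.

The function $\lambda\mapsto\int[\theta Q_\lambda^++(1-\theta)Q_\lambda^-]\,dx$ is convex. It is coercive by linear independence, so it has a minimiser. By dominated convergence, its partial derivatives are $P_e(Q_\lambda<0)-\theta$. Take $B$ to be the closure of $\{Q_\lambda<0\}$ at a minimiser. ∎

### A.2 Full Proof of Theorem 4.1

Level sets of a one-piece slice are half-lines. Level sets of a two-piece slice are intervals or complements of intervals. Null and conull sets contribute nothing to (1), and by Assumption 2 the remaining level sets occur with positive measure. It therefore suffices to prove the strict inequalities for $d(A)$. Here $A$ is a half-line in (i), and a half-line or a bounded interval of positive length in (ii).

Put $p(\beta)=\mathcal N(\beta,1)(A)$. A convolution of log-concave functions is log-concave (Prékopa, 1973), so $pp''\le p'^2$. Hence
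$$
(1/p)''=\frac{2p'^2-pp''}{p^3}\ge\frac{p'^2}{p^3}\geq0. \tag{3}
$$

**Part (i).** For a half-line, $p'$ never vanishes, so $1/p$ is strictly convex. Since $\beta_2=\theta\beta_1+(1-\theta)\beta_3$, multiplying the convexity inequality by $p_1p_2p_3$ gives
$$
p_1p_3<\theta p_2p_3+(1-\theta)p_1p_2 .
$$
The same holds for $q=1-p$, which belongs to the complementary half-line. Add the two inequalities and use $d_{er}=1-p_ep_r-q_eq_r$.

**Part (ii).** Put $\Delta_i=p_{i+1}-p_i$ and $\Delta=\Delta_1+\Delta_2+\Delta_3$. By (2),
$$
2\Delta_2\Delta=d_{13}+d_{24}-d_{12}-d_{34},\qquad
2\Delta_1\Delta_3=d_{14}+d_{23}-d_{13}-d_{24}.
$$
The claim is therefore
$$
\Delta_2\Delta>\kappa\,\Delta_1\Delta_3. \tag{4}
$$
Reflecting the line sends $(\Delta_1,\Delta_2,\Delta_3)$ to $(-\Delta_3,-\Delta_2,-\Delta_1)$ and preserves $\kappa$. So it preserves (4).

For a half-line, $|p'|$ is a translate of $\phi$. For $A=[x_0-a,x_0+a]$,
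$$
p'(\beta)=-2e^{-a^2/2}\phi(\beta-x_0)\sinh\bigl(a(\beta-x_0)\bigr).
$$
In this case $p$ is symmetric about $x_0$ and strictly decreasing in $|\beta-x_0|$. Also, $\log|p'|$ is strictly concave on each side of $x_0$.

*Case 1: $p$ is monotone on $[\beta_1,\beta_4]$.* This case covers all half-lines. For $\beta_1<s<t<\beta_4$, Jensen's inequality and strict concavity give
$$
\frac{|p(t)-p(s)|}{t-s}\ge\exp\Bigl(\frac1{t-s}\int_s^t\log|p'|\Bigr)>\sqrt{p'(s)p'(t)}.
$$
Thus $p'(s)p'(t)/(p(t)-p(s))^2<(t-s)^{-2}$. Integrating over $s\in(\beta_1,\beta_2)$ and $t\in(\beta_3,\beta_4)$ yields
$$
\log\Bigl(1+\frac{\Delta_1\Delta_3}{\Delta_2\Delta}\Bigr)<\log\Bigl(1+\frac1\kappa\Bigr),
$$
which is (4). In the remaining cases $A$ is bounded.

*Case 2: $\Delta_1\Delta_3>0$.* By reflection, assume both factors are positive. Then $\beta_3<x_0$. If $\beta_4\le x_0$, Case 1 applies. Otherwise replace $\beta_4$ by $2x_0-\beta_4\in(\beta_3,x_0)$. This preserves $p_4$ and increases $\kappa$, so Case 1 again gives (4).

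*Case 3: $\Delta_1\Delta_3\le0$ and $\Delta_2\Delta\ge0$.* Here (4) is immediate unless both products vanish. But if $\Delta_2\Delta=0$, then $x_0$ is the midpoint of $\beta_2,\beta_3$ or of $\beta_1,\beta_4$. In either event $\Delta_1>0>\Delta_3$.

*Case 4: $\Delta_2\Delta<0$.* By reflection, assume $\Delta_2>0>\Delta$. Then $\beta_2<x_0$, so $0<p_4<p_1<p_2<p_3$. By (3),
$$
\frac{\Delta_2\Delta}{\Delta_1\Delta_3}
=\frac{\Delta_2}{\Delta_1}\cdot\frac{p_1-p_4}{p_3-p_4}
<\frac{\Delta_2\,p_1}{\Delta_1\,p_3}
=\frac{1/p_2-1/p_3}{1/p_1-1/p_2}
\le\frac{\beta_3-\beta_2}{\beta_2-\beta_1}<\kappa .
$$
Multiplying by $\Delta_1\Delta_3<0$ gives (4).

Finally, neither strict inequality of the theorem can hold when all off-diagonal entries of $D$ are equal. So $f$ is not blind. ∎

### A.3 Full Proof of Theorem 4.2

Let $H$ be the space of symmetric $K\times K$ matrices with zero diagonal and total sum zero. A symmetric matrix is orthogonal to $H$ exactly when its off-diagonal entries are equal. Let
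$$
\mathcal Y=\{d(A):A=[x,x+\delta]\cup[T,\infty),\ \delta>0,\ T>x+\delta\}.
$$
We verify the hypothesis of Lemma A.1. Suppose $\omega\in H$ is nonnegative on $\mathcal Y$, and let $R_e=\sum_r\omega_{er}$. For all these sets,
$$
\sum_eR_ep_e-p^\top\omega p\ge0. \tag{5}
$$

**Step 1 (the row sums vanish).** In (5), let $T\to\infty$, divide by $\delta$, and let $\delta\to0$. This gives $\sum_eR_e\phi(x-\beta_e)\ge0$ for every $x$. The integral of this function is $\sum_eR_e=0$, so it vanishes identically. By linear independence, every $R_e$ is zero. Hence (5) reads $p^\top\omega p\le0$.

**Step 2 (the last nonzero row vanishes).** Suppose $\omega\ne0$, and let $k$ be the largest index of a nonzero row. By symmetry, only indices at most $k$ occur in $p^\top\omega p$. Since the diagonal is zero, $k\ge2$.

Put $u_e=P_e([T,\infty))$. As $T\to\infty$, we have $u_e/u_{e+1}\to0$ for each $e$. Fix $x$ and choose $\delta=\sqrt{u_{k-1}u_k}$. Then
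$$
\frac{\delta}{u_k}\to0,\qquad \frac{p_k}{u_k}\to1,\qquad \frac{p_r}{\delta}\to\phi(x-\beta_r)\quad(r<k).
$$
The terms of $p^\top\omega p$ with both indices below $k$ are $O(\delta^2)$, and $\omega_{kk}=0$. Therefore
$$
0\ge\frac{p^\top\omega p}{2u_k\delta}\longrightarrow\sum_{r<k}\omega_{kr}\phi(x-\beta_r).
$$
The limit is nonpositive for every $x$, and its integral is $R_k=0$. So row $k$ is zero, a contradiction.

**Step 3 (smooth slices).** Lemma A.1 now supplies sets $A_1,\dots,A_N$. Smooth each indicator monotonically near its three boundary points. This gives smooth functions $g_i:\mathbb R\to[0,1]$ with three pieces.

Write $D(g_i)$ for the sensitivity matrix of the additive effect $g_i$. By dominated convergence, it can be made as close to $d(A_i)$ as we wish. Hence, for every matrix $y_0$, there are $\lambda_i>0$ with
$$
y_0+\sum_i\lambda_iD(g_i)\perp H. \tag{6}
$$

**Step 4 (assembling the predictor).** Choose an interval $U$, centred at $\mathbb EX_1$, with $0<\Pr(X_1\in U)<\eta$. Choose smooth functions $b_i\ge0$ with disjoint compact supports in $U$. Take them symmetric about $\mathbb EX_1$, with $\mathbb Eb_i(X_1)=1$.

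For part (i), apply (6) with $y_0=\Pr(X_1\notin U)\,D(g_0)$, and set
$$
g(x_j,x_1)=g_0(x_j)\mathbf 1\{x_1\notin U\}+\sum_i\lambda_ib_i(x_1)g_i(x_j).
$$
At most one term is nonzero for each $x_1$. By independence, the sensitivity matrix of $g$ is the matrix in (6). Its entries are positive, so $g$ is blind.

For part (ii), take $y_0=0$ and omit the first term. Scale all the $\lambda_i$ by a common small factor, so that $|g|\le\eta$ and $|\partial g/\partial x_1|<|w_{C,1}|$. Scaling preserves blindness.

The predictor $f$ is now strictly monotone in $x_1$. So the sensitivity of feature $1$ equals
$$
|w_{C,1}|\,\mathbb E|X_1-X_1'|
+\mathbb E\Bigl[\operatorname{sgn}\bigl(w_{C,1}(X_1-X_1')\bigr)\bigl(g(X_j,X_1)-g(X_j,X_1')\bigr)\Bigr].
$$
The variables $X_1,X_1',X_j$ are independent. Reflecting both $X_1$ and $X_1'$ about their mean preserves their joint law and the values of $g$, but reverses the sign factor. The second expectation is therefore zero. The other causal features enter $f$ only through the linear term, so their sensitivities are unchanged too. ∎

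### A.4 Full Proof of Theorem 4.3

Given a causal moderator $V=v$, the feature $X_j$ is normal with mean $\beta_e+\ell(v)$ and variance $\sigma^2>0$. Neither $\ell$ nor $\sigma$ depends on $e$. Let $\hat p_e$ be the conditional probability of a set $A$, and let $p_r=P_r(A)$ as before. Formula (1) holds with $d_{er}$ replaced by
$$
\hat p_e+p_r-2\hat p_ep_r=p_r+S_r\hat p_e,\qquad S_r=1-2p_r. \tag{7}
$$

**Part (i).** The contribution of a half-line to $D_{14}+D_{23}-D_{13}-D_{24}$ is $2(\hat p_2-\hat p_1)(p_4-p_3)$. This is positive for either orientation of the half-line. But blindness would give $D_{13}=D_{23}$ and $D_{14}=D_{24}$.

For the constructions, call a matrix a *contrast* if it has zero diagonal and zero column sums. The equalities that define blindness say exactly that $D$ is orthogonal to every contrast.

**Part (ii), one piece and $K=3$.** Standardise $V$, so that $\ell(v)=\rho v$ with $\rho\ne0$. For $A=(t,\infty)$,
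$$
\hat p_e=\Phi\bigl((\beta_e-u)/\sigma\bigr),\qquad u=t-\rho v .
$$
The pair $(t,u)$ ranges over all of $\mathbb R^2$. Every contrast acts on $D$ as
$$
\alpha_1(D_{31}-D_{21})+\alpha_2(D_{32}-D_{12})+\alpha_3(D_{23}-D_{13}).
$$
On the matrix (7), its value is
$$
(\alpha_1S_1+\alpha_2S_2)(\hat p_3-\hat p_2)+(\alpha_2S_2+\alpha_3S_3)(\hat p_2-\hat p_1).
$$
Suppose this is always nonnegative. The positive ratio $(\hat p_3-\hat p_2)/(\hat p_2-\hat p_1)$ tends to $\infty$ as $u\to\infty$, and to $0$ as $u\to-\infty$. So both $\alpha_1S_1+\alpha_2S_2$ and $\alpha_2S_2+\alpha_3S_3$ are nonnegative for every $t$.

Letting $t\to\pm\infty$ gives $\alpha_1=\alpha_3=-\alpha_2$. Since $S_1>S_2>S_3$, the first inequality gives $\alpha_2\le0$ and the second gives $\alpha_2\ge0$. The contrast is therefore zero.

Lemma A.1 supplies pairs $(t_i,v_i)$. Let $b_i$ be the indicator of a short interval around $v_i$, normalised so that $\mathbb Eb_i(V)=1$. The sensitivity matrix of $b_i(v)\mathbf 1\{x>t_i\}$ is then close to (7) at $(t_i,v_i)$. Sensitivities of nondecreasing effects add, because their increments have the same sign. Hence $\sum_i\lambda_ib_i(v)\mathbf 1\{x>t_i\}$ is blind for suitable $\lambda_i>0$.

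**Part (ii), two pieces and any $K$.** Take $A=[0,1]$. Then $\hat p_e=\pi(\beta_e+\rho v)$, where $\pi(u)=\mathcal N(u,\sigma^2)(A)$ is positive and integrable.

Suppose $\sum_e\omega_e=0$ and $\sum_e\omega_e\pi(\beta_e+\rho v)\ge0$ for all $v$. This function integrates to zero, so it vanishes. Taking Fourier transforms gives $\sum_e\omega_ee^{i\beta_e\zeta}=0$ for $\zeta$ near $0$. Hence $\omega=0$.

Apply Lemma A.1 with $H$ the zero-sum vectors, and use short intervals as above. We obtain a bounded nonzero function $b\ge0$ for which $\mathbb E[b(V)\pi(\beta_e+\rho V)]$ does not depend on $e$. By (7), the effect $b(v)\mathbf 1_A(x)$ has
$$
D_{er}=p_r\,\mathbb Eb(V)+S_r\,\mathbb E[b(V)\pi(\beta_e+\rho V)].
$$
This does not depend on $e$, so the effect is blind.

**Part (iii).** Let $S_e(t)=1-2P_e((t,\infty))$. Let $y^{e,t}$ be the matrix whose row $e$ has entries
$$
d_{er}((t,\infty))=\tfrac12\bigl(1-S_e(t)S_r(t)\bigr),
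$$
and whose other rows are zero. Suppose a contrast $\omega$ is nonnegative on all these matrices.

Taking $t=\beta_e$ shows that every row sum of $\omega$ is nonnegative. The row sums total zero, so they all vanish. Thus $S_e(t)T_e(t)\le0$, where $T_e=\sum_r\omega_{er}S_r$.

For $t>\beta_K$, every $S_e(t)$ is positive, so every $T_e(t)\le0$. The column sums vanish, so $\sum_eT_e=0$. Hence each $T_e$ is zero on $(\beta_K,\infty)$. Differentiating and using linear independence gives $\omega=0$.

Lemma A.1 supplies pairs $(e_i,t_i)$. Let $C_e$ be the set of points whose nearest shift is $\beta_e$. As $s\to0$, the sensitivity matrix of $\mathbf 1\{v\in C_{e_i}\}\mathbf 1\{x>t_i\}$ tends to $y^{e_i,t_i}$. For small $s$, a positive combination of these nondecreasing effects is therefore blind. ∎

### A.5 Full Proof of Theorem 4.4

We use the following separation theorem (Rockafellar, 1970, Theorem 20.2). Let $C_1,C_2\subseteq\mathbb R^n$ be nonempty convex sets, with $C_1$ polyhedral and disjoint from the relative interior of $C_2$. Then some hyperplane separates them and does not contain $C_2$.

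**Lemma A.4 (Orthant lemma).** *Let $J$ be a nonempty open interval. Let $z:J\to\mathbb R^n$ be square-integrable, with $\int z_iz_l\ge0$ for all $i,l$. Then there is a bounded $\psi\ge0$, compactly supported in $J$ and with $\int\psi>0$, such that the entries of $\int\psi z$ are all nonnegative or all nonpositive.*

*Proof.* Suppose not. For $J'\subseteq J$ of positive measure, let $C(J')$ be the set of vectors $\int\psi z$, where $\psi$ is as in the statement and vanishes off $J'$. This set is nonempty and convex, and it is disjoint from both $\mathbb R^n_+$ and $-\mathbb R^n_+$.

Separate $C(J)$ from $-\mathbb R^n_+$. We obtain $\lambda\in\mathbb R^n_+$ such that $y\mapsto\lambda\cdot y$ is nonnegative on $C(J)$ and not identically zero there. So $\lambda\cdot z\ge0$ almost everywhere, and $J'=\{\lambda\cdot z>0\}$ has positive measure.

Now separate $C(J')$ from $\mathbb R^n_+$. We obtain $\lambda'\in\mathbb R^n_+$ with $\lambda'\cdot z\le0$ almost everywhere on $J'$, and with strict inequality on a subset of positive measure. Then
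$$
0>\int(\lambda\cdot z)(\lambda'\cdot z)=\sum_{i,l}\lambda_i\lambda_l'\int z_iz_l\ge0,
$$
a contradiction. ∎

**Parts (i) and (ii).** Suppose $g$ is blind, with common off-diagonal value $c$. Put
$$
p_e(t)=P_e(g>t),\qquad a_e=\tfrac12(c-D_{ee}).
$$

*Step 1 (orthogonality).* The differences $p_e-p_r$ are bounded. They are also integrable, since $|p_e-p_r|\le d_{er}$. By (1) and (2), for zero-sum $L,L'$,
$$
\int(L\cdot p(t))(L'\cdot p(t))\,dt=\sum_ea_eL_eL_e'. \tag{8}
$$
In particular, $a_e+a_r\ge0$ for $e\ne r$. So at most one $a_e$ is negative.

We show that there cannot be $m+2$ environments with $a_e\ge0$. This proves (i) and the diagonal assertion in (ii). The assertion $m\ge3$ follows from Theorem 4.1.

*Step 2 (an alternating transform).* Suppose there are $m+2$ such environments, and relabel them $1,\dots,m+2$ in increasing order. For $1\le i\le m+1$, put
$$
z_i=(-1)^i(p_{i+1}-p_i).
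$$
By (8), $\int z_iz_{i+1}=a_{i+1}\ge0$, and $\int z_iz_l=0$ when $|i-l|\ge2$.

The interval $J=(\operatorname{ess\,inf}g,\operatorname{ess\,sup}g)$ is nonempty by Assumption 2, and $z$ vanishes almost everywhere outside it. Take $\psi$ from Lemma A.4, and define
$$
G(x)=\int\psi(t)\mathbf 1\{g(x)>t\}\,dt,\qquad M(\beta)=\int G(x)\phi(x-\beta)\,dx .
$$
The numbers
$$
(-1)^i\bigl(M(\beta_{i+1})-M(\beta_i)\bigr)=\int\psi z_i
$$
are then all nonnegative or all nonpositive.

*Step 3 (counting turning points).* The function $G$ is a bounded nondecreasing transform of $g$, so it has at most $m$ pieces. It takes each of the values $0$ and $\int\psi$ on a set of positive measure. Its distributional derivative $\nu$ is therefore a nonzero finite signed measure.

Multiplying $\nu$ by $\prod_i(x-\tau_i)$, over the at most $m-1$ turning points, gives a measure of one sign. By Lemma A.2, $M'(\beta)=\int\phi(x-\beta)\,\nu(dx)$ has at most $m-1$ zeros.

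In particular, $M$ is not constant on any interval. So a nonnegative increment of $M$ forces $M'>0$ somewhere in the corresponding gap, and a nonpositive increment forces $M'<0$ somewhere. By Step 2, $M'$ takes strictly alternating signs in $m+1$ successive gaps. It therefore has at least $m$ zeros, a contradiction.

**Part (iii).** Apply Lemma A.3 to $K-1\le m$ environments, with $\theta=1/2$. The indicator of $B$ has at most $m$ pieces. Every pair $e\ne r$ includes an environment in which $B$ has mass $1/2$. Hence $d_{er}(B)=1/2$ for all such pairs. ∎

### A.6 Full Proof of Theorem 4.5

Let $Z=g(X_j')$ with $X_j'\sim P_r$, and put $u(y)=\mathbb E|y-Z|$. The function $u$ is convex, and
$$
D_{er}=\int u(g(x))\,\phi(x-\beta_e)\,dx .
$$

**Part (i).** If $g$ is balanced at $r$, then $u$ has the same value at the two values of $Z$. So $u\circ g$ is constant almost everywhere, and $D_{er}$ does not depend on $e$.

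**Part (ii).** Suppose $D_{er}=c$ for all $e\neq r$. The set $\{u<c\}$ is an interval. Its preimage under $g$ is therefore a union of at most $m$ intervals, one for each piece.

Hence $(u\circ g-c)\,dx$ has one sign after multiplication by at most $2m$ linear factors. Its Gaussian transform vanishes at $K-1\ge2m+1$ shifts. By Lemma A.2, $u\circ g=c$ almost everywhere. By continuity, $u=c$ on the support of $Z$.

That support has at least two points, by Assumption 2. Suppose it contained $y_1<y_2<y_3$. Convexity would make $u$ constant on $[y_1,y_3]$. The right derivative of $u$ is $2\Pr(Z\le y)-1$, so $Z$ would have no mass in $(y_1,y_3)$. This contradicts the choice of $y_2$.

So $Z$ takes exactly two values. Equality of $u$ at these values makes them equally likely. Thus $g$ is balanced at $r$.

**Part (iii).** Apply Lemma A.3 to the $K-1\le2m$ environments other than $r$. By absolute continuity, we may take $\theta<1$ so close to $1$ that $P_r(B)>1/2$. The set $B$ has at most $m$ components.

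Label the components of its complement alternately $+$ and $-$. Let $\pi_+$ and $\pi_-$ be the total $P_r$-masses of the two classes. Both are below $1/2$. Define
$$
g=0\ \text{ on }B,\qquad
g=\frac1{1-2\pi_+}\ \text{ on the }+\text{ components},\qquad
g=-\frac1{1-2\pi_-}\ \text{ on the }-\text{ components}.
$$
Each component of $B$ lies within one monotone passage, so $g$ has at most $m$ pieces. It is nonconstant. It is not balanced at $r$, because $P_r(g=0)>1/2$.

If $y$ is the positive value of $g$, then $u(y)-u(0)=y(1-2\pi_+)=1$. Likewise $u(y)-u(0)=1$ at the negative value. Therefore $u\circ g=u(0)+\mathbf 1_{B^c}$, and
$$
D_{er}=u(0)+1-\theta\qquad\text{for every }e\ne r .
$$
Hence $\mathrm{NSR}_j(r)=0$. ∎
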